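\documentclass[aps,amsmath,amssymb,pre]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MA}{{\rm MA}}
\newcommand{\Det}{{\rm Det}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}

\begin{document}

\title{Large deviations of non-interacting fermions at finite temperature in a $d$-dimensional trap: universality for analytic traps and its breakdown for smooth ones}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider $N$ non-interacting spinless fermions in a confining potential in dimension $d$, and ask for the probability that their density takes an atypical profile in a window containing many particles. We prove a large deviation principle for this density in every dimension, in both the canonical and the grand canonical ensembles. It holds from zero temperature up to temperatures at which the thermal correlation length is comparable to the window. It covers the whole cloud in an isotropic harmonic trap. It also covers mesoscopic windows of any size, in the bulk and at the edge, provided that the potential is analytic around the window and its rescaled form converges in the complex domain. The rate function is obtained from an obstacle problem for the complex Monge--Amp\`ere operator in $\C^d$, in which the temperature enters through an explicit quadratic obstacle. In the bulk and at the edge it is independent of the trap. As a corollary we obtain the exponential rate of the hole probability of any bounded Lipschitz domain. Finally we show that analyticity cannot be replaced by smoothness. In every $d\geq 2$ there is a $C^\infty$ trap for which the principle fails, at positive temperature, along a sequence of bulk windows.
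\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Overview}

Quantum gas microscopes now record the positions of individual atoms in a Fermi gas, and have been used to measure counting statistics and hole probabilities \cite{exp}. For non-interacting fermions in a trap, the typical fluctuations were described by Dean, Le Doussal, Majumdar and Schehr \cite{DLMS}. They found the limiting correlation kernels, in the bulk and at the edge, for all dimensions $d$ and temperatures $T$, and argued that these kernels are the same for a wide class of smooth traps. At $T=0$ this universality was proved by Deleporte and Lambert \cite{DL}. Such results concern windows with a bounded number of particles. They do not determine the probability of a rare configuration in a larger window, which depends on exponentially small features of the kernel.

In $d=1$, rare configurations are studied by Coulomb gas methods. The ground state of the harmonic trap is the Gaussian Unitary Ensemble, whose large deviations are classical \cite{BG,DM}. At $T>0$ it becomes the matrix model of Ref.~\cite{MNS}, to which the asymptotics of spherical integrals apply \cite{Matytsin,GZ}. At the edge, a large deviation principle for the $T=0$ Airy process was proposed in \cite{CGKLT} and proved by Zhong \cite{Zhong}. The left tail of the rightmost fermion at $T>0$ is known through the lower tail of the Kardar--Parisi--Zhang (KPZ) equation \cite{SMP,Tsai,CC}. Large gaps of the finite temperature sine kernel were treated by Xu \cite{Xu}.

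Much less is available in $d>1$. A closed-shell ground state of the harmonic trap is an ensemble of multivariate orthogonal polynomials. For such ensembles Berman \cite{Berman} proved a large deviation principle using pluripotential theory and his work with Boucksom \cite{BB}; Eum \cite{Eum} has extended this to Stein manifolds. These processes are projections onto spaces of holomorphic functions, a structure which is absent at $T>0$ or in a general trap. In the physics literature, the probability of a spherical hole was computed by separating angular momenta, at $T=0$ by Gouraud, Le Doussal and Schehr \cite{GLS} and at $T>0$ by Del Vecchio Del Vecchio, Le Doussal and Schehr \cite{DLS}. The latter work raises the questions of other shapes, of general traps and of universality.

The aim of this paper is to give a large deviation theory for the full density profile, in any dimension and at finite temperature, and to find out how far universality extends. The main observation is that, on the exponential scale, a thermal Fermi gas in an analytic trap is governed by a space of holomorphic functions whose norm has two parts, one carried by $\R^d$ and one by $\C^d$. This leads to a universal rate function. We then show that in $d\geq2$ some smooth traps do not share it.

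\subsection{Model}\label{sec:model}

We set $\hbar=m=k_B=1$. The one-body Hamiltonian is $\hat H=-\frac12\Delta+V$ on $\R^d$. The potential $V$ is continuous and bounded below, and $e^{-\beta\hat H}$ is trace class for all $\beta>0$. Both $V$ and $T$ may depend on $N$. The chemical potential $\mu$ is fixed by
\begin{equation}\label{mu}
\Tr\,\big(1+e^{(\hat H-\mu)/T}\big)^{-1}=N .
\end{equation}
We consider the canonical ensemble with $N$ fermions and the grand canonical ensemble at this $\mu$. At $T=0$, both ensembles and $\mu$ are defined by the limit $T\to0$ at fixed $N$.

A window is specified by a center $x_N$, a length $\ell$, a wave number $p$ and a choice of orthonormal axes, all depending on $N$. We define
\begin{equation}\label{scaling}
k=p\ell,\qquad \theta_N=\frac{p}{\ell T},\qquad W_N(x)=\frac{V(x_N+\ell x)-\mu}{p^2},\qquad H=-\frac{\Delta}{2k^2}+W_N ,
\end{equation}
so that $(\hat H-\mu)/T$ becomes $k\theta_NH$ in the coordinates of the window. We denote by $x_i$ the positions of the fermions in these coordinates, and study the rescaled density
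\begin{equation}
\hat\rho_N=k^{-d}\sum_i\delta_{x_i}.
\end{equation}
We assume that $k\to\infty$, that $\theta_N\to\theta\in(0,\infty]$, and that the following condition holds.

\medskip
\noindent{\bf (A)} {\it For every $L$ and all large $N$, the restriction of $W_N$ to $\{|x|<L\}$ extends holomorphically to $\{z\in\C^d:|z|<L\}$. These extensions converge, locally uniformly on $\C^d$, to one of the three polynomials $W$ below.}
\medskip

{\it Bulk regime:} $W=-\frac12$. Here $p$ is asymptotically the local Fermi wave number.

{\it Edge regime:} $W=x_d$. Typically $V(x_N)=\mu$, $p^2=\ell\,|\nabla V(x_N)|$, and the last axis points along $\nabla V(x_N)$.

{\it Harmonic regime:} $W=\frac12(|x|^2-1)$. Here we take exactly $V=\frac12|x|^2$, $x_N=0$ and $\ell=p=\sqrt{2\mu}$. The window is the whole cloud, $k\sim2(d!\,N)^{1/d}$ and $\theta_N=1/T$.

\medskip
The window contains of order $k^d$ fermions, and $\theta_N$ measures the thermal correlation length in units of $\ell$. As an example take the traps $V=|x|^\alpha$, $\alpha>0$, of Ref.~\cite{DLMS}, with $\mu\to\infty$ and $r_{\rm edge}=\mu^{1/\alpha}$. If $|x_N|/r_{\rm edge}$ tends to a point of $(0,1)$, then (A) and $k\to\infty$ hold for all $1/p\ll\ell\ll r_{\rm edge}$. At the edge they hold for all $w_N\ll\ell\ll r_{\rm edge}$, where $w_N=(2|\nabla V|)^{-1/3}$ is the edge width. In terms of the reduced inverse temperature $b=w_N|\nabla V|/T$ of Ref.~\cite{DLMS} one has $\theta_N=b\sqrt{2w_N/\ell}$. Finite $\theta$ thus corresponds to $\ell\sim b^2w_N$, which in $d=1$ is the scale of the crossover in the KPZ lower tail.

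\subsection{Outline and summary of the main results}

Write $z=x+iy\in\C^d$. For $0<\theta<\infty$ we introduce the {\it thermal obstacle}
\begin{equation}\label{Phi}
\Phi_\theta(z)=\begin{cases}
2|y|^2/\theta+\theta/2 & \text{(bulk)},\\
2|y|^2/\theta-\theta x_d+\theta^3/24 & \text{(edge)},\\
|y|^2\coth(\theta/2)-|x|^2\tanh(\theta/2)+\theta/2\quad & \text{(harmonic)}.
\end{cases}
\end{equation}
It is plurisubharmonic (psh), that is, subharmonic on every complex line. For a locally bounded psh function $\psi$, let $\MA(\psi)$ be its Monge--Amp\`ere measure \cite{BT}, normalized to have density $\pi^{-d}\det(\partial_{z_i}\partial_{\bar z_j}\psi)$ when $\psi$ is smooth. For real $\vp\in C_c(\R^d)$ and $\sigma\in\R$ set
\begin{gather}
U_\vp=\sup\big\{\psi\ \text{psh on }\C^d:\ \psi\le\Phi_\theta+\sigma\ \text{on }\C^d,\ \ \psi\le-\vp\ \text{on }\R^d\big\},\label{U}\\
\rho_\vp=1_{\R^d}\,\MA(U_\vp),\qquad \Lambda_{\theta,\sigma}(\vp)=\int_0^1\rho_{s\vp}(\vp)\,ds,\qquad \Lambda_\theta=\Lambda_{\theta,0},\label{Lambda}
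\end{gather}
where $\rho(\vp)=\int\vp\,d\rho$.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and make the assumptions of Section~\ref{sec:model}. The limit $\Lambda_\infty(\vp)=\lim_{\vartheta\to\infty}\Lambda_\vartheta(\vp)$ exists. In both ensembles and for all $\vp\in C_c(\R^d)$,
\begin{equation}\label{mgf}
\lim_{N\to\infty}k^{-d-1}\ln\big\langle e^{k\sum_i\vp(x_i)}\big\rangle=\Lambda(\vp).
\end{equation}
Here $\Lambda=\Lambda_\theta$, with one exception. In the canonical ensemble in the harmonic regime with $\theta<\infty$,
\begin{equation}\label{can}
\Lambda(\vp)=\min_{\sigma\in\R}\big[\Lambda_{\theta,\sigma}(\vp)+g(\sigma)\big],\qquad
g(\sigma)=\frac{\theta\big[(\frac12+\frac\sigma\theta)_+^{d+1}-2^{-d-1}\big]}{(d+1)!}-\frac{\sigma}{2^d\,d!}.
\end{equation}
Moreover $\hat\rho_N$ satisfies a large deviation principle in the vague topology, with speed $k^{d+1}$ and convex good rate function
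\begin{equation}\label{I}
I(\rho)=\sup_{\vp\in C_c(\R^d)}\big[\rho(\vp)-\Lambda(\vp)\big].
\end{equation}
\end{theorem}

In the bulk and at the edge, $I$ therefore depends only on the regime, on $d$ and on $\theta$. As an illustration, take $\vp=0$ and $\sigma=0$ in the bulk. Then $U_0$ is a convex function of $y$, equal to $2|y|$ for $|y|\le\theta/2$. Hence $\rho_0$ is uniform, with density $(2\pi)^{-d}$ times the volume of the unit ball, which is the Thomas--Fermi value.

\begin{corollary}\label{cor:hole}
Under the same assumptions, for every bounded open set $\Omega\subset\R^d$ with Lipschitz boundary,
\begin{equation}
\lim_{N\to\infty}k^{-d-1}\ln\Pr(\text{no }x_i\text{ lies in }\Omega)=-\inf\{I(\rho):\rho(\Omega)=0\}>-\infty .
\end{equation}
\end{corollary}

For a ball in the bulk this is the scaling form of Ref.~\cite{DLS}, whose variable is $u=2/\theta$. The corollary establishes this form for all Lipschitz shapes, extends it to the edge, and shows that it is universal under (A). Our second theorem shows that (A) cannot be replaced by its real counterpart.

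\begin{theorem}\label{thm:smooth}
Let $d\ge2$ and $0<\theta<\infty$. There exist a fixed potential $V\in C^\infty(\R^d)$, equal to $|x|^2$ outside a ball, and a sequence of particle numbers, temperatures and windows with the following properties. One has $k\to\infty$, $\theta_N=\theta$, and $W_N\to-\frac12$ locally uniformly on $\R^d$ together with all derivatives. Yet in neither ensemble does $\hat\rho_N$ satisfy the large deviation principle of Theorem~\ref{thm:main} for the bulk.
\end{theorem}

In Section~\ref{sec:gen} we express the generating function through Fredholm determinants and relate the two ensembles. Section~\ref{sec:hol} compares thermal wave functions with holomorphic functions. Section~\ref{sec:obst} treats the obstacle problem, using the volume theorem of Berman and Boucksom \cite{BB}. Theorem~\ref{thm:main} and Corollary~\ref{cor:hole} are proved in Section~\ref{sec:ldp}, and Theorem~\ref{thm:smooth} in Section~\ref{sec:smooth}. Open problems are discussed in Section~\ref{sec:disc}. Two estimates on the propagator are proved in the Appendix.

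Throughout, $B_L=\{x\in\R^d:|x|\le L\}$ and $D_L=\{x+iy:x,y\in B_L\}$. We write $\|u\|$ for the $L^2$ norm of a wave function, $\|\vp\|$ for the sup norm of a test function, and $\lambda_1\geq\lambda_2\geq\dots$ for the eigenvalues of a positive compact operator.

\section{Generating functions in the two ensembles}\label{sec:gen}

We may assume $T>0$. Indeed, at fixed $N$ the generating functions and $\mu$ converge as $T\to0$, and the law of the positions converges in total variation. So $T=0$ can be replaced by a sufficiently small positive temperature, with errors below $\exp(-k^{d+2})$.

\subsection{Fredholm determinants}

Let $Q=e^{k\theta_NH}$. For a bounded Borel function $\vp$ of compact support, set
\begin{equation}
\Xi_\vp(\zeta)=\Det\big(1+e^{\zeta}e^{k\vp}Q^{-1}\big)=\sum_{n\geq0}e^{n\zeta}Z_n(\vp).
\end{equation}
The average in (\ref{mgf}) equals $\Xi_\vp(0)/\Xi_0(0)$ in the grand canonical ensemble and $Z_N(\vp)/Z_N(0)$ in the canonical one. For $\vp_0\le\vp$, both supported in a ball $B$, multiplicativity of determinants gives
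\begin{equation}\label{K}
\frac{\Xi_\vp(\zeta)}{\Xi_{\vp_0}(\zeta)}=\Det(1+\K),\qquad
\K=\mathsf m\,\big(e^{k\vp_0}+e^{-\zeta}Q\big)^{-1}\mathsf m,\qquad \mathsf m=(e^{k\vp}-e^{k\vp_0})^{1/2}.
\end{equation}
It suffices to study such ratios, since both $\vp$ and $0$ lie above $\min(\vp,0)$. The operator $\K$ is positive and increases with $\zeta$. It equals $RR^*$, where $Ru=\mathsf m u\in L^2(B)$ and the wave functions $u$ carry the squared norm
\begin{equation}\label{norm}
\int|u|^2e^{k\vp_0}dx+e^{-\zeta}\langle u,Qu\rangle .
\end{equation}

We will compare two such operators $R_1R_1^*$ and $R_2R_2^*$ as follows. Let $h$ be a bounded positive function on $B$. Suppose that for each unit vector $u_1$ there is a vector $u_2$ of norm at most $a$ with $\|hR_1u_1-R_2u_2\|\le\eta$. By duality, $\|R_1^*hv\|\le a\|R_2^*v\|+\eta\|v\|$ for all $v$. The min-max principle then gives
\begin{equation}\label{compare}
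\lambda_j(R_1R_1^*)\le2\,(\inf h)^{-2}\big(a^2\lambda_j(R_2R_2^*)+\eta^2\big).
\end{equation}

\subsection{The saddle point at fixed $N$}

The function $G_\vp(\zeta)=\ln\Xi_\vp(\zeta)-N\zeta$ is strictly convex. Let $\zeta_\vp$ be its minimizer. Equation (\ref{mu}) says that $\zeta_0=0$.

\begin{lemma}\label{lem:saddle}
One has $|\zeta_\vp|\le k\|\vp\|$, with $\zeta_\vp\ge0$ if $\vp\le0$, and
\begin{equation}\label{saddle}
\ln\frac{Z_N(\vp)}{Z_N(0)}=G_\vp(\zeta_\vp)-G_0(0)+O(1+k\|\vp\|).
\end{equation}
In the canonical ensemble reweighted by $e^{k\sum\vp(x_i)}$, the mean density is at most an absolute constant times
\begin{equation}\label{dens}
e^{k\vp(x)}\big(e^{k\vp}+e^{-\zeta_\vp}Q\big)^{-1}(x,x).
\end{equation}
\end{lemma}

\begin{proof}
The reweighted grand canonical ensemble at fugacity $e^\zeta$ is a mixture of Slater determinants \cite{HKPV}. These are built from the eigenfunctions of $e^\zeta e^{k\vp/2}Q^{-1}e^{k\vp/2}$, occupied independently with probabilities $\lambda_j/(1+\lambda_j)$. The $\lambda_j$ lie within a factor $e^{\pm k\|\vp\|}$ of the eigenvalues of $e^\zeta Q^{-1}$, and lie below them if $\vp\le0$. Since $\zeta_\vp$ is the value at which the particle number $\mathcal N$ has mean $N$, the first two claims follow.

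Take $\zeta=\zeta_\vp$, so that $Z_N(\vp)=e^{G_\vp(\zeta_\vp)}\Pr(\mathcal N=N)$. Let $v_\vp=\sum_j\lambda_j/(1+\lambda_j)^2$ be the variance of $\mathcal N$. The characteristic function of $\mathcal N$ at $\alpha$ is bounded by $e^{-2v_\vp\sin^2(\alpha/2)}$, so every point probability is $O((1+v_\vp)^{-1/2})$. For a sum of independent Bernoulli variables, an integer mean is a most probable value \cite{Darroch}; infinite sums follow by approximation. With Chebyshev's inequality this gives $\Pr(\mathcal N=N)\asymp(1+v_\vp)^{-1/2}$. The comparison of eigenvalues gives $|\ln(v_\vp/v_0)|\le2k\|\vp\|$, and (\ref{saddle}) follows.

Removing one mode changes the variance by at most $1/4$. The same two bounds therefore show that conditioning on $\mathcal N=N$ multiplies each occupation probability by at most a constant. Finally, (\ref{dens}) is the density before conditioning.
\end{proof}

\section{Thermal wave functions as holomorphic functions}\label{sec:hol}

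When $W_N=W$, the range of $e^{-k\theta H/2}$ is a Segal--Bargmann space \cite{Bargmann} of entire functions with weight $e^{-k\Phi_\theta}$. The next two lemmas show that under (A) this remains true locally, up to small exponential factors. No information on the trap far from the window is used. In this section $\theta=2t$ is any fixed number in $(0,\infty)$.

\begin{lemma}\label{lem:A}
Fix $L,M,\eps>0$. For large $N$, every $u$ with $\|e^{ktH}u\|\le1$ and $\|u\|\le e^{Mk}$ admits a function $f$, holomorphic near $D_L$, such that
\begin{equation}
|f|^2\le e^{k(\Phi_\theta+\eps)}\ \text{ on }D_L,\qquad |u-f|\le e^{-Mk}\ \text{ on }B_L.
\end{equation}
Moreover $|\partial^\alpha u|\le C_{\alpha,L}\,k^{|\alpha|+d/2}(\|u\|+\|e^{ktH}u\|)$ on $B_L$.
\end{lemma}

\begin{lemma}\label{lem:B}
Fix $M>0$ and $0<\eps<1$. There are $\eta\in(0,\eps)$ and $L_0$ such that the following holds for each $L\ge L_0$ and large $N$. Every polynomial $f$ with $|f|^2\le e^{k\Phi_\theta}$ on $D_L$ and $\|1_{B_L}f\|\le e^{Mk}$ admits a wave function $u$ such that
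\begin{equation}
\|e^{ktH}u\|\le e^{\eps k},\qquad \big\|u-1_{B_L}e^{-k\eta|x|^2/2}f\big\|\le e^{-Mk}.
\end{equation}
\end{lemma}

Both lemmas are proved in the Appendix. A first consequence is that only $O(k^d)$ modes matter, even on the exponential scale.

\begin{lemma}\label{lem:count}
For every ball $B$ and every $A>0$ there is $C$ such that, for large $N$,
\begin{equation}
\sum_{j>Ck^d}\lambda_j\big(1_B(1+e^{k\theta H})^{-1}1_B\big)\le e^{-Ak}.
\end{equation}
\end{lemma}

\begin{proof}
The number $\lambda_{j+1}^{1/2}$ is the least error with which the set $\{1_Bu:\|u\|^2+\|e^{ktH}u\|^2\le1\}$ can be approximated by a subspace of dimension $j$. By Lemma~\ref{lem:A} and Taylor expansion of $f$, polynomials of degree $O(k)$ achieve the error $e^{-(A+1)k}$. Hence $\lambda_j^{1/2}\le e^{-(A+1)k}$ for $j>Ck^d$. The bounds on derivatives of order up to $2d$ give $\lambda_j^{1/2}\le k^{C'}j^{-2}$. Multiply the two bounds and sum over $j$.
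\end{proof}

\section{The obstacle problem}\label{sec:obst}

\subsection{Facts from pluripotential theory}

We use the following results; for the first three see \cite{BT,GZbook}. A star denotes upper semicontinuous regularization.

\medskip
(P1) For psh functions that are locally uniformly bounded above, $(\sup\psi_j)^*$ and $(\limsup\psi_j)^*$ are psh or identically $-\infty$. The regularization changes values only on a pluripolar set, which has Lebesgue measure zero both in $\C^d$ and in $\R^d$. If $z_j\to z$, then $\limsup\psi_j(z_j)\le(\limsup\psi_j)^*(z)$ (Hartogs' lemma).

(P2) Suppose a psh function lies below a continuous function almost everywhere on an open truncated cone of $\R^d$ or of $\C^d$. Then it does so at the vertex. Indeed the inequality holds almost everywhere on some segment ending at the vertex, and such a set is not thin there in its complex line.

(P3) $\MA$ is weakly continuous along uniform or monotone limits of locally bounded psh functions, provided the limit is locally bounded. If $\psi\le\psi'$ are two such functions, then $1_{\{\psi=\psi'\}}\MA(\psi)\le\MA(\psi')$. A continuous envelope has no Monge--Amp\`ere mass where it is strictly below its obstacles.

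(P4) (Berman and Boucksom \cite[Theorem A and Section 0.2]{BB}, in our normalization.) Let $\mathcal L_\gamma$ be the class of psh functions bounded above by $\gamma\ln(1+|z|^2)+O(1)$. For a continuous function $w$ on $D_L$, let $U$ be the regularized supremum of all $\psi\in\mathcal L_\gamma$ with $\psi\le w$ on $D_L$. Let ${\rm vol}_k(w)$ be the volume of the set of polynomials of degree at most $\gamma k$ with $|f|^2\le e^{kw}$ on $D_L$. For two such weights,
\begin{equation}\label{BB}
\lim_{k\to\infty}k^{-d-1}\ln\frac{{\rm vol}_k(w)}{{\rm vol}_k(w')}=\mathcal E(U)-\mathcal E(U')\ \ge\ \int(U-U')\,\MA(U),
\end{equation}
where $\mathcal E$ is the Monge--Amp\`ere energy. The inequality expresses its concavity.

\subsection{A polynomial model}

Fix $\theta<\infty$ and $\sigma$, and put $\Phi=\Phi_\theta+\sigma$. Let $\vp$ be continuous and supported in the interior of $B_L$. On polynomials of degree at most $\gamma k$, consider the squared norm
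\begin{equation}\label{polynorm}
\int_{B_L}|f|^2e^{k\vp}\,dx+\int_{D_L}|f|^2e^{-k\Phi}\,dx\,dy ,
\end{equation}
and let ${\rm Gram}(\vp)$ be its Gram determinant in a fixed basis. Let $U^{L,\gamma}_\vp$ be the supremum of all $\psi\in\mathcal L_\gamma$ with $\psi\le\Phi$ on $D_L$ and $\psi\le-\vp$ on $B_L$. Put $\rho^{L,\gamma}_\vp=1_{\R^d}\MA(U^{L,\gamma}_\vp)$.

\begin{lemma}\label{lem:poly}
The limit $\Lambda^{L,\gamma}(\vp)=\lim k^{-d-1}\ln[{\rm Gram}(\vp)/{\rm Gram}(0)]$ exists, and
\begin{equation}\label{subgrad}
\Lambda^{L,\gamma}(\vp')-\Lambda^{L,\gamma}(\vp)\ge\rho^{L,\gamma}_\vp(\vp'-\vp),\qquad
\Lambda^{L,\gamma}(\vp)=\int_0^1\rho^{L,\gamma}_{s\vp}(\vp)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Write $U=U_\vp^{L,\gamma}$. By (P1) and (P2), $U^*$ satisfies both constraints, so $U=U^*$. The mollifications of $U$ belong to $\mathcal L_\gamma$ and decrease to $U$. By Dini's argument they satisfy the constraints up to a constant that tends to zero. Hence they converge uniformly, and $U$ is continuous.

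On a convex body, the sup norm of a polynomial is at most a power of its degree times its $L^2$ norm; this follows from Markov's inequality. Apply this to small convex pieces of $B_L$ and $D_L$, on which $\vp$ and $\Phi$ are nearly constant. It shows that (\ref{polynorm}) is within a factor $e^{o(k)}$ of
\begin{equation}\label{BM}
\max\Big(\sup_{B_L}|f|^2e^{k\vp},\ \sup_{D_L}|f|^2e^{-k\Phi}\Big)=\sup_{D_L}|f|^2e^{-kU}.
\end{equation}
The equality holds because $k^{-1}\ln|f|^2\in\mathcal L_\gamma$. The volume of a Hermitian unit ball is inversely proportional to the Gram determinant, and the envelope of the weight $U|_{D_L}$ is $U$ itself. So (P4) gives $\Lambda^{L,\gamma}(\vp)=\mathcal E(U_0^{L,\gamma})-\mathcal E(U)$. With $U'=U_{\vp'}^{L,\gamma}$ it also gives
\[
\Lambda^{L,\gamma}(\vp')-\Lambda^{L,\gamma}(\vp)\ge\int(U-U')\,\MA(U).
\]

By (P3), $\MA(U)$ is carried by two sets. On $D_L\cap\{U=\Phi\}$ one has $U-U'\ge0$. On $B_L\cap\{U=-\vp\}$ one has $U-U'\ge\vp'-\vp$. Furthermore,
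\begin{equation}\label{ac}
1_{\{U=\Phi\}}\MA(U)\le\MA(\Phi)={\rm const}\cdot dx\,dy\qquad\text{in the interior of }D_L ,
\end{equation}
so the first set carries no mass on the real support of $\vp'-\vp$. This proves the inequality in (\ref{subgrad}). Applied to the functions $s\vp$, it shows that $s\mapsto\rho_{s\vp}^{L,\gamma}(\vp)$ is nondecreasing and yields the integral formula.
\end{proof}

\subsection{Removal of the cutoffs}

\begin{lemma}\label{lem:limit}
The envelope (\ref{U}) is psh and locally bounded, and $\Lambda_{\theta,\sigma}=\lim_{L\to\infty}\lim_{\gamma\to\infty}\Lambda^{L,\gamma}$. The functional $\Lambda_{\theta,\sigma}$ is convex, nondecreasing and G\^ateaux differentiable, with derivative $\rho_\vp$.
\end{lemma}

\begin{proof}
The quadratic part of $\Phi$ is $\alpha|y|^2-\alpha'|x|^2$ with $\alpha>\alpha'\ge0$. For $\alpha'<\kappa<\alpha$ and large $C$, the smooth function $-\kappa\,{\rm Re}\sum_j z_j^2-C$ is thus a competitor in (\ref{U}).

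As $\gamma\to\infty$, $U^{L,\gamma}_\vp$ increases almost everywhere to a psh function $U^L$ in the interior of $D_L$. By (P1) and (P2), $U^L$ satisfies both constraints there. Let $\psi$ be any competitor in (\ref{U}). For large $\gamma$, the function $2\gamma\ln(|z|/2L)$ lies below both obstacles on $D_L$ and above $\psi$ near $|z|=3L$. Replacing it by its maximum with $\psi$ on $\{|z|<3L\}$ gives a competitor for $U^{L,\gamma}_\vp$. Hence $U^L\ge\psi$. As $L\to\infty$, $U^L$ decreases to a competitor in (\ref{U}) which dominates all the others. This limit is $U_\vp$.

By (P3) the Monge--Amp\`ere measures converge in both limits. Their parts off $\R^d$ have uniformly bounded density, by (\ref{ac}), so their parts on $\R^d$ converge separately. We can therefore pass to the limit in (\ref{subgrad}); the integrand is monotone in $s$, so dominated convergence applies. This gives the stated limit and
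\[
\Lambda_{\theta,\sigma}(\vp')-\Lambda_{\theta,\sigma}(\vp)\ge\rho_\vp(\vp'-\vp).
\]
Finally $|U_\vp-U_{\vp'}|\le\|\vp-\vp'\|$. The same argument then shows that $\rho_\vp$ depends continuously on $\vp$, which gives the differentiability.
\end{proof}

\section{Large deviations in the bulk, at the edge and in the harmonic trap}\label{sec:ldp}

\subsection{Grand canonical ensemble at finite $\theta$}

\begin{proposition}\label{prop:gc}
Assume (A), $\theta_N\to\theta\in(0,\infty)$ and $\zeta/k\to\sigma$. The normalization (\ref{mu}) is not needed. Then $k^{-d-1}\ln[\Xi_\vp(\zeta)/\Xi_0(\zeta)]\to\Lambda_{\theta,\sigma}(\vp)$ for all $\vp\in C_c(\R^d)$.
\end{proposition}

\begin{proof}
We can write $k\theta_NH-\zeta=k'(\theta H'-\sigma)$, where $k'=k\theta/\theta_N$ and $H'=-\Delta/(2k'^2)+W_N'$ again satisfies (A). The factor $k/k'\to1$ in front of $\vp$ is harmless, since convex functions of a real variable that converge pointwise do so locally uniformly. We may therefore assume $\theta_N=\theta$ and $\zeta=k\sigma$.

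Let $\vp_0\le\vp$ be continuous and supported in $B$, and let $\K$ be as in (\ref{K}). Let $\K'=R'R'^*$, where $R'f=\mathsf mf$ acts on the polynomial model with the norm (\ref{polynorm}) for $\vp_0$. Then
\[
\Det(1+\K')={\rm Gram}(\vp)/{\rm Gram}(\vp_0).
\]
Fix a small $\eps$, and fix $M$ large in terms of $\vp,\vp_0,\sigma$ and $B$. Then take $L$ large, and then $\gamma$ large.

Let $u$ be a unit vector for (\ref{norm}). Apply Lemma~\ref{lem:A} on $D_{4L}$ to $e^{-k\sigma/2}u$. Truncating the Taylor series of the resulting function at degree $\gamma k$ changes it on $D_L$ by at most $e^{C_Lk}2^{-\gamma k}$. This gives a polynomial of norm at most $e^{\eps k}$ which is within $e^{-Mk/2}$ of $u$ on $B_L$.

Conversely, let $f$ be a unit polynomial. By (\ref{BM}), Lemma~\ref{lem:B} applies to $e^{-k(\sigma+\eps)/2}f$. It gives a wave function of norm at most $e^{2\eps k}$ which is within $e^{-Mk/2}$ of $1_{B_L}hf$ in $L^2$, where $h=e^{-k\eta|x|^2/2}$.

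Using (\ref{compare}) in both directions, we obtain for all $j$
\begin{equation}\label{two}
\lambda_j(\K)\le e^{C\eps k}\lambda_j(\K')+e^{-k},\qquad \lambda_j(\K')\le e^{C\eps k}\lambda_j(\K)+e^{-k}.
\end{equation}
By Lemma~\ref{lem:count}, $\sum_{j>C'k^d}\lambda_j(\K)\le e^{-k}$. The constants $C$ and $C'$ are independent of $\eps$, $L$ and $\gamma$. Since $\K'$ has rank $O_\gamma(k^d)$, the corresponding sum for $\K'$ tends to zero by (\ref{two}). Comparing the first $C'k^d$ eigenvalues one by one, we find
\[
\limsup_{N\to\infty} k^{-d-1}\big|\ln\Det(1+\K)-\ln\Det(1+\K')\big|\le CC'\eps .
\]
Now apply Lemmas~\ref{lem:poly} and \ref{lem:limit}, and let $\gamma\to\infty$, $L\to\infty$ and $\eps\to0$, in this order.
\end{proof}

\subsection{Zero temperature limit}

\begin{proposition}\label{prop:zero}
The limit $\Lambda_\infty$ exists. Assume (A), $\theta_N\to\infty$ and $\zeta=O(k)$. Then $k^{-d-1}\ln[\Xi_\vp(\zeta)/\Xi_0(\zeta)]\to\Lambda_\infty(\vp)$.
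\end{proposition}

\begin{proof}
The shift $\zeta/(k\theta_N)\to0$ can be absorbed in $W_N$, so take $\zeta=0$. Fix $\vp_0\le\vp$, $A>\|\vp\|+\|\vp_0\|+1$ and $\vartheta\ge1$. Let $\K^\pm$ be the operator (\ref{K}) with $Q$ replaced by $e^{\mp kA}e^{k\vartheta H}$. For $\theta_N\geq\vartheta$ we claim that
\begin{equation}\label{sandwich}
\K\le2\K^+,\qquad \lambda_j(\K^-)\le10\,\lambda_j(\K)+1 .
\end{equation}
The first bound follows from $e^{-kA}e^{k\vartheta H}\le Q+e^{-kA}$. For the second, let $u$ be a unit vector for the norm defining $\K^-$, and let $u'=1_{H\le0}\,u$. Then $\|u-u'\|^2\le e^{-kA}$ and $\langle u',Qu'\rangle\le1$. So (\ref{compare}) applies with $h=1$, $a^2=5$ and $\eta^2=e^{-k}$.

By (\ref{sandwich}), Lemma~\ref{lem:count} and Proposition~\ref{prop:gc}, every limit point of $k^{-d-1}\ln\Det(1+\K)$ lies between the two numbers
\begin{equation}\label{between}
\Lambda_{\vartheta,\pm A}(\vp)-\Lambda_{\vartheta,\pm A}(\vp_0).
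\end{equation}

We show that these two numbers approach each other as $\vartheta\to\infty$. The first bound in (\ref{sandwich}), with $(\theta_N,\vartheta)$ replaced by $(\vartheta,1)$, bounds $\Lambda_\vartheta(\vp)-\Lambda_\vartheta(\vp_0)$ uniformly in $\vartheta\ge1$. By monotonicity the $\Lambda_\vartheta$ are thus uniformly bounded on bounded sets of test functions supported in a fixed ball. By convexity they are uniformly Lipschitz on such sets.

Next, $\sigma$ can be removed by a change of variables. At the edge, $\Phi_\vartheta+\sigma$ is the translate of $\Phi_\vartheta$ by $\sigma/\vartheta$ along the last axis. In the other two regimes,
\[
\Phi_\vartheta(z)+\sigma=a^2\Phi_\vartheta(z/a),\qquad a^2=1+2\sigma/\vartheta ,
\]
and hence $\Lambda_{\vartheta,\sigma}(\vp)=a^{2d+2}\Lambda_\vartheta(a^{-2}\vp(a\,\cdot))$. With the Lipschitz bound, this gives $\Lambda_{\vartheta,\pm A}(\vp)-\Lambda_\vartheta(\vp)\to0$ in all cases. By (\ref{between}),
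\[
\lim_{\vartheta\to\infty}\ \limsup_{N\to\infty}\Big|k^{-d-1}\ln\frac{\Xi_\vp(0)}{\Xi_0(0)}-\Lambda_\vartheta(\vp)\Big|=0 .
\]
Thus both limits exist and they coincide.
\end{proof}

\subsection{Canonical ensemble and proof of Theorem~\ref{thm:main}}\label{sec:can}

The two propositions give (\ref{mgf}) in the grand canonical ensemble. For the canonical ensemble we use Lemma~\ref{lem:saddle} together with
\begin{equation}\label{GG}
\ln\frac{\Xi_\vp(\zeta_\vp)}{\Xi_0(\zeta_\vp)}\le G_\vp(\zeta_\vp)-G_0(0)\le\ln\frac{\Xi_\vp(0)}{\Xi_0(0)} .
\end{equation}
If $\theta=\infty$ this is enough, because $\zeta_\vp=O(k)$. Now let $\theta<\infty$.

{\it Bulk and edge.} We show that $\zeta_\vp=o(k)$. For every open interval $J\subset(-\frac12,\frac12)$,
\begin{equation}\label{weyl}
k^{-d}\,\#\{\text{eigenvalues of }H\text{ in }J\}\to\infty .
\end{equation}
This is the lower bound in the local Weyl law. Plane waves $e^{ikv\cdot x}$, cut off smoothly to disjoint small cubes, are quasimodes, and the set $\{(x,v):\frac12|v|^2+W(x)\in J\}$ has infinite volume. Only the convergence of $W_N$ on real compact sets is used here.

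The difference $G_0(\zeta)-G_0(0)$ is the sum, over the eigenvalues $E$ of $H$, of the nonnegative terms
\[
\ln\frac{1+e^{\zeta-k\theta_NE}}{1+e^{-k\theta_NE}}-\frac{\zeta}{1+e^{k\theta_NE}} .
\]
Take $\zeta=\pm\delta k$ with $\delta$ small. Each level with $\pm\theta E\in(\delta/4,\delta/2)$ contributes at least $\delta k/3$. By (\ref{weyl}), $k^{-d-1}[G_0(\pm\delta k)-G_0(0)]\to\infty$. Since $G_\vp-G_0=O(k^{d+1})$ at the points $0$ and $\pm\delta k$, it follows that $G_\vp(\pm\delta k)>G_\vp(0)$. Convexity gives $|\zeta_\vp|\le\delta k$. Now (\ref{GG}) and Proposition~\ref{prop:gc} give (\ref{mgf}).

{\it Harmonic regime.} The eigenvalues of $kH$ are $n_1+\dots+n_d+(d-k)/2$. A Riemann sum gives $N/k^d\to2^{-d}/d!$ and $k^{-d-1}[G_0(k\sigma)-G_0(0)]\to g(\sigma)$. The convex functions $k^{-d-1}[G_\vp(k\sigma)-G_0(0)]$ therefore converge locally uniformly to $\Lambda_{\theta,\sigma}(\vp)+g(\sigma)$. Their minimizers are bounded, so (\ref{saddle}) gives (\ref{can}). This functional is convex, as a limit of convex functionals. At each $\vp$ it is touched from above by one of the differentiable functionals $\Lambda_{\theta,\sigma}+g(\sigma)$, so it is G\^ateaux differentiable.

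{\it The large deviation principle.} In all cases (\ref{mgf}) gives $\langle\exp(k^{d+1}\hat\rho_N(B_n))\rangle\le\exp(C_nk^{d+1})$ for each $n$, uniformly in $N$. Hence $\hat\rho_N$ is exponentially tight in the vague topology. An exponentially tight family on a locally convex space, whose limiting logarithmic generating function is finite and G\^ateaux differentiable, satisfies a large deviation principle with the Legendre transform as good rate function \cite[Corollary 4.6.14]{DZ}. This route to large deviations was also used in \cite{Berman,Eum}. It completes the proof for $\theta<\infty$.

For $\theta=\infty$ it remains to check that $\Lambda_\infty$ is differentiable. Write $U^\vartheta_\vp$ and $\rho^\vartheta_\vp$ for (\ref{U}) and (\ref{Lambda}) with parameter $\vartheta\ge1$ and $\sigma=0$. It suffices to show that $U^\vartheta_0$ is locally bounded uniformly in $\vartheta$. Indeed $|U^\vartheta_\vp-U^\vartheta_{\vp'}|\le\|\vp-\vp'\|$, and $\Phi_\vartheta\to\infty$ locally uniformly. On a fixed compact set the thermal obstacle is then not touched for large $\vartheta$, so $\rho^\vartheta_\vp=\MA(U^\vartheta_\vp)$ there. The Chern--Levine--Nirenberg inequalities \cite{GZbook} bound the local masses of these measures. For smooth $\chi$ of compact support they also give
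\[
|\rho^\vartheta_\vp(\chi)-\rho^\vartheta_{\vp'}(\chi)|\le C_\chi\|\vp-\vp'\| ,
\]
uniformly for large $\vartheta$ and bounded $\vp,\vp'$. For every $\chi\in C_c(\R^d)$, the derivatives of $s\mapsto\Lambda_\vartheta(\vp+s\chi)$ are thus equicontinuous on $[-1,1]$, and the limit is differentiable.

For the uniform bound we may enlarge the supremum (\ref{U}) by restricting competitors to complex lines. Consider first $d=1$, and define
\begin{equation}\label{Uinf}
u(z)=2|y|,\qquad u(z)=-\tfrac23\,{\rm Re}\,(2z)^{3/2},\qquad u(z)={\rm Re}\,(w-\tfrac12\sinh2w)
\end{equation}
in the bulk, edge and harmonic regimes respectively. We write $\sqrt{2z}=a+iv$ at the edge, $z=\cosh w$ with $w=a+iv$ in the harmonic regime, and $a=|y|$ in the bulk, always with $a\ge0$. The function $u$ is subharmonic, harmonic where $a>0$, zero where $a=0$, and nonpositive on $\R$. With $t=\vartheta/2$, the difference $\Phi_\vartheta-u$ equals
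\begin{gather*}
\frac{(a-t)^2}{t}\quad\text{(bulk)},\qquad (a-t)^2\Big(\frac{v^2}{t}+\frac{t+2a}{3}\Big)\quad\text{(edge)},\\
\int_a^t\Big(1-\cos^2\!v\,\frac{\cosh^2a}{\cosh^2s}-\sin^2\!v\,\frac{\sinh^2a}{\sinh^2s}\Big)ds\quad\text{(harmonic)}.
\end{gather*}
It is nonnegative and vanishes at $a=t$. So $u$ is a competitor, and every competitor lies below $u$ on the boundary of $\{0<a<t\}$. That region is an annulus or is conformally a union of strips, in which competitors grow at most polynomially. The maximum principle gives $U_0^\vartheta=u$ on $\{a\le t\}$.

In higher dimension a competitor independent of $\vartheta$ is $0$ in the bulk, $u(z_d)$ at the edge, and $|y|^2-|x|^2$ in the harmonic regime. This gives the lower bound. For the upper bound, restrict a competitor to the complexified real line through $x$ with direction $y$. In the bulk and harmonic regimes the restricted obstacle is at most the one-dimensional one, with origin at the point of the line nearest to $0$. At the edge the same holds on lines parallel to the last axis. So on the set where $z_1,\dots,z_{d-1}$ are real and $z_d$ has $a\le t$, every competitor $\psi$ is at most $u(z_d)$.

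It remains to treat the transverse variables $z'=x'+iy'$ at the edge. For a real vector $v'$, Kiselman's minimum principle \cite{Kiselman} shows that
\[
\psi_{v'}(z_d)=\inf_{y'}\big[U^\vartheta_0(iy',z_d)-2v'\cdot y'\big]
\]
is subharmonic or identically $-\infty$, since $U_0^\vartheta$ does not depend on $x'$. It is nonpositive on $\R$ and at most the one-dimensional obstacle evaluated at $z_d+|v'|^2/2$. Hence it is at most $U^{(1)}(z_d+|v'|^2/2)$, where $U^{(1)}$ is the one-dimensional envelope. Convexity in $y'$ then gives
\[
U^\vartheta_0(z)\le\sup_{v'}\big[2v'\cdot y'+U^{(1)}(z_d+|v'|^2/2)\big].
\]
For $z_d$ in a compact set and $t$ large, $U^{(1)}(z_d+r)\le C-r$ for all $r\ge0$. This follows from $U^{(1)}=u$ where $a\le t$, and from $U^{(1)}\le\Phi_\vartheta$ where $a>t$. The supremum is therefore bounded uniformly in $\vartheta$. Theorem~\ref{thm:main} is proved. \qed

\subsection{Hole probabilities: proof of Corollary~\ref{cor:hole}}

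The set $\{\rho:\rho(\Omega)=0\}$ is vaguely closed, so the upper bound follows from Theorem~\ref{thm:main}. For the lower bound let $\vp_0=-A1_\Omega$, with $A$ large. Take $\zeta=0$ in the grand canonical ensemble and $\zeta=\zeta_{\vp_0}$ in the canonical one. With $\vartheta=\min(1,\theta/2)$ we have
\begin{equation}\label{lower}
e^{k\vp_0}+e^{-\zeta}Q\ge\tfrac12e^{-Ak}(1+e^{k\vartheta H}).
\end{equation}
Let $K(x)$ be the diagonal of the kernel of $(e^{k\vp_0}+e^{-\zeta}Q)^{-1}$. It is the supremum of $|u(x)|^2$ over the unit vectors of (\ref{norm}).

Choose $L$ with $\overline\Omega\subset B_{L-1}$. By (\ref{lower}) and Lemma~\ref{lem:A}, each unit vector $u$ is within $e^{-k}$, on $B_L$, of a holomorphic function $f$ with $|f|^2\le e^{k(A+C_0)}$ on $D_L$. The constant $C_0>0$ does not depend on $A$. In addition, $\int_{B_L\setminus\Omega}|f|^2\le4$.

Given any sequence of such $f$, pass to a sparse subsequence and put $\psi=(\limsup k^{-1}\ln|f|^2)^*$. By the Borel--Cantelli lemma and (P1), $\psi\le0$ almost everywhere on $B_L\setminus\Omega$. By (P2), $\psi\le0$ on $\partial\Omega$ and on a real ball outside $\overline\Omega$. A real ball is not pluripolar, so the two-constants theorem gives $\psi\le(1-\alpha)(A+C_0)$ on $\overline\Omega$, where $\alpha>0$ depends only on $\Omega$ and $L$. Fix $A$ large. Hartogs' lemma now gives, for large $N$:
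\begin{enumerate}
\item[(i)] $K(x)\le e^{k(A-1)}$ on $\Omega$;
\item[(ii)] for each $\eps>0$ there is $\delta>0$ such that $K(x)\le e^{\eps k}$ within distance $\delta$ of $\partial\Omega$.
\end{enumerate}

By (i) and Lemma~\ref{lem:saddle}, the mean number of fermions in $\Omega$, in the ensemble reweighted by $\vp_0$, is $O(e^{-k})$. The hole probability is therefore at least $\frac12\langle e^{k\sum\vp_0(x_i)}\rangle$.

Choose $\vp\in C_c(\Omega)$ with $-A\le\vp\le0$ and $\vp=-A$ at the points of $\Omega$ farther than $\delta$ from $\partial\Omega$. By (ii), the operator $\K$ of (\ref{K}) has trace $O(e^{\eps k})$. By (\ref{lower}) and Lemma~\ref{lem:count}, $\ln\Det(1+\K)\le C\eps k^{d+1}$ with $C$ independent of $\eps$. In the canonical ensemble we also use (\ref{saddle}) and
\[
G_\vp(\zeta_\vp)\le G_\vp(\zeta)=G_{\vp_0}(\zeta)+\ln\Det(1+\K).
\]
In both ensembles, the lower limit in the corollary is thus at least $\Lambda(\vp)-C\eps$, which is finite. By (\ref{I}), $\Lambda(\vp)\ge-I(\rho)$ whenever $\rho(\Omega)=0$. Let $\eps\to0$. \qed

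\section{Smooth traps: breakdown of universality}\label{sec:smooth}

We now prove Theorem~\ref{thm:smooth}. We squeeze the gas by an anisotropic quadratic weight, and add to the potential a tiny oscillating term which transfers quanta between two coordinate directions. Each transfer costs a factor $e^{-\sqrt k}$ but gains a factor $e^{ck}$, and of order $k^d$ fermions can take part.

\subsection{An exactly solvable squeeze}

We use the variable $\xi=\sqrt k\,x$ and start in one dimension. For $\beta>0$ put
\begin{equation}
a=\frac12\Big(\frac1\beta-\frac1{\beta+\theta}\Big),\qquad
\nu(s)=\frac12\Big(\frac1{\beta+s}+\frac1{\beta+\theta-s}\Big),\qquad \tau(s)=\int_0^s\nu,\qquad \epsilon=\tau(\theta)=\ln\Big(1+\frac\theta\beta\Big).
\end{equation}
The heat flow $e^{s\Delta/2}$ maps a polynomial of degree $n$ times $e^{-\xi^2/2\beta}$ to a polynomial of degree $n$ times $e^{-\xi^2/2(\beta+s)}$. The leading coefficient is multiplied by $(1+s/\beta)^{-n-1/2}$.

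Let $h_n$ be the normalized Hermite functions. It follows that the self-adjoint operator $e^{-a\xi^2/2}e^{\theta\Delta/2}e^{-a\xi^2/2}$ has eigenvalues $e^{-\epsilon(n+1/2)}$ and eigenfunctions $\psi_n(\xi)=\nu(0)^{1/4}h_n(\sqrt{\nu(0)}\,\xi)$. Inserting a function $r$ at time $s$ gives
\begin{equation}\label{element}
\big\langle\psi_n,e^{-a\xi^2/2}e^{(\theta-s)\Delta/2}\,r\,e^{s\Delta/2}e^{-a\xi^2/2}\psi_m\big\rangle
=e^{-\epsilon(n+\frac12)+(n-m)\tau(s)}\int h_n(\eta)h_m(\eta)\,r\Big(\frac{\eta}{\sqrt{\nu(s)}}\Big)d\eta .
\end{equation}
Indeed, the case $r=1$ shows that the polynomials on the two sides of $r$ are biorthogonal for the weight $e^{-\nu(s)\xi^2}$. They are thus its Hermite polynomials, and their leading coefficients fix the prefactor.

In dimension $d\ge2$ we choose a parameter $\beta_j$ for each coordinate. The ratio $\nu(\theta/2)/\epsilon$ is not constant in $\beta$, so we can arrange that it differs for $j=1$ and $j=2$. Each $\nu_j$ is minimal at $\theta/2$, where $\tau_j=\epsilon_j/2$. The function
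\begin{equation}\label{Gamma}
\Gamma(s)=\frac{\tau_1(s)}{\epsilon_1}-\frac{\tau_2(s)}{\epsilon_2}-\sum_{j=1,2}\frac1{2\epsilon_j}\ln\frac{\nu_j(s)}{\nu_j(\theta/2)}
\end{equation}
therefore vanishes at $\theta/2$ with nonzero derivative. Hence $\max_{[0,\theta]}\Gamma>0$. This is the point where $d\geq2$ is needed.

Let $q(\xi)=\sum_ja_j\xi_j^2$. For a bounded function $r$, define
\begin{equation}
\mathsf M_\lambda=e^{k\theta/2}\,e^{-q/2}\,e^{\theta(\Delta/2-\lambda r)}\,e^{-q/2}.
\end{equation}
The operator $\mathsf M_0$ is diagonal in the product basis. Its eigenvalues are $e^{-E({\bf n})}$, with $E({\bf n})=\sum_j\epsilon_j(n_j+\frac12)-k\theta/2$.

\subsection{A large minor}

\begin{lemma}\label{lem:minor}
There is $c_0>0$ such that the following holds for large $k$. One can find a smooth real function $r$ with $|r|\le1$ and $|\partial^\alpha r|\le C_\alpha k^{C_\alpha}$, and a real number $\lambda$ with $|\lambda|\le e^{-\sqrt k}$, such that some minor of $\mathsf M_\lambda$ has modulus at least $e^{c_0k^{d+1}}\Det(1+\mathsf M_0)$.
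\end{lemma}

\begin{proof}
Fix $\varrho>1$ such that $4c:=\max\Gamma-(\epsilon_1^{-1}+\epsilon_2^{-1})\ln\varrho>0$. Fix $v\in(0,\infty)^d$ with $\sum_j\epsilon_jv_j=\theta/2$. Let $\delta>0$ be small; the constants below do not depend on it. Let $\mathcal C$ be a lattice cube of side $\lfloor\delta^2k\rfloor$ around $kv$, and put
\[
J=|\mathcal C|,\qquad l_j=\lfloor\delta k/\epsilon_j\rfloor,\qquad \mathcal C'=\mathcal C+(l_1,-l_2,0,\dots,0).
\]
The cubes $\mathcal C$ and $\mathcal C'$ are disjoint, and $E=O(\delta^2k)$ on both.

Choose a smooth function $\upsilon$ with $0\le\upsilon(y)\le y^2$, vanishing for $|y|\le\varrho^{-1/2}$ and equal to $y^2$ for $|y|\ge1$. Let $\mathsf T_l$ be the Chebyshev polynomials. For $\kappa\in\C$ set
\begin{equation}
r(\xi)=\prod_{j=1,2}\mathsf T_{l_j}(y_j)\,e^{-\kappa l_j\upsilon(y_j)},\qquad y_j=\frac{\xi_j}{\varrho}\sqrt{\frac{\nu_j(\theta/2)}{2kv_j}} .
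\end{equation}
One has $|\mathsf T_l(y)|\le1$ for $|y|\leq1$, and $|\mathsf T_l(y)|\le e^{ly^2}$ otherwise. Together with Markov's inequality, this shows that $r$ has the required bounds when $\kappa\in[2,3]$.

Consider the $J\times J$ matrix with entries $-e^{E({\bf n})}(\partial_\lambda\mathsf M_\lambda)_{\bf nm}$ at $\lambda=0$, for ${\bf n}\in\mathcal C'$ and ${\bf m}\in\mathcal C$. By Duhamel's formula, $-\partial_\lambda\mathsf M_\lambda$ is $e^{k\theta/2}$ times the integral over $s\in[0,\theta]$ of a product of factors (\ref{element}). We use this expression to define the matrix for other $\kappa$, and call its determinant $F(\kappa)$.

{\it Lower bound at $\kappa=0$.} Here $r$ is a polynomial. An entry vanishes unless $n_1-m_1\le l_1$, $m_2-n_2\le l_2$, and $n_j=m_j$ for $j\ge3$. The matrix is therefore triangular. On the diagonal only the leading coefficient $2^{l-1}$ of $\mathsf T_l$ contributes, and
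\[
\int h_{m+l}\,h_m\,\eta^l\,d\eta=2^{-l/2}\sqrt{(m+l)!/m!}\, .
\]
Each diagonal entry thus equals
\[
\int_0^\theta\exp\Big(\delta k\big[\Gamma(s)-(\epsilon_1^{-1}+\epsilon_2^{-1})\ln\varrho+O(\delta)\big]+O(1)\Big)ds .
\]
For small $\delta$ and large $k$ this gives $|F(0)|\ge e^{3c\delta kJ}$.

{\it Continuation in $\kappa$.} In the integral (\ref{element}), the $j$th factor of $r$ is bounded by $1$ for $\eta^2\le2\varrho kv_j$, and by $e^{C(1+|\kappa|)\delta\eta^2}$ elsewhere. The second region lies beyond the turning points of all the Hermite functions involved, and they are bounded there by $e^{-c'\eta^2}$. Hence, for some $c_1>0$, these integrals are analytic and bounded by $2$ on the disc $|\kappa|\le c_1/\delta$. On that disc $|F|\le J!\,e^{C\delta kJ}$.

Remove the segment $[2,3]$ from the disc. The harmonic measure of the outer circle, seen from $0$, tends to zero with $\delta$. For $\delta$ small and fixed, the two-constants theorem thus gives $\kappa\in[2,3]$ with $|F(\kappa)|\ge e^{2c\delta kJ}$. We keep this value of $\kappa$.

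{\it Choice of $\lambda$.} Let $\mathcal S=\{E<0\}\setminus(\mathcal C\cup\mathcal C')$, and let $P(\lambda)$ be the minor of $\mathsf M_\lambda$ with rows $\mathcal S\cup\mathcal C'$ and columns $\mathcal S\cup\mathcal C$. The rows in $\mathcal C'$ vanish at $\lambda=0$. The coefficient of $\lambda^J$ in $P$ is therefore
\[
P_J=\pm F(\kappa)\prod_{{\bf n}\in\mathcal S\cup\mathcal C'}e^{-E({\bf n})} .
\]
Since $\ln\Det(1+\mathsf M_0)=\sum_{E<0}|E|+o(k^{d+1})$, we get $|P_J|\ge e^{c\delta kJ}\Det(1+\mathsf M_0)$ for $\delta$ small.

The function $P$ is entire and bounded by $e^{Ck^{d+1}}$ on the unit disc. On $|\lambda|\le\lambda_0=e^{-\sqrt k}$ it therefore differs by $o(1)$ from its Taylor polynomial of degree $n=\lceil k^{d+3/4}\rceil$. The coefficients of a polynomial of degree $n$ are at most $3^n$ times its maximum on $[-1,1]$. Hence
\[
\max_{-\lambda_0\le\lambda\le\lambda_0}|P(\lambda)|\ge3^{-n}\lambda_0^J|P_J|-o(1)=e^{-o(k^{d+1})}|P_J| .
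\]
As $J\sim\delta^{2d}k^d$, the lemma follows.
\end{proof}

\subsection{Construction of the trap}

We return to the variable $x$. Take $A$ large, and then $L$ large with $\{q\le A\}\subset B_L$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $B_{2L}$ and supported in $B_{3L}$. Put
\begin{equation}
\vp=-\chi\min(q,A),\qquad \vp_0=-A\chi,\qquad \omega_k(x)=k^{-1}\lambda\,\chi(x)\,r(\sqrt k\,x).
\end{equation}
Suppose that $W_N\ge-1$ everywhere and that $W_N=-\frac12+\omega_k$ on $B_{2L}$. Then the operator (\ref{K}) at $\zeta=0$ satisfies, for large $k$,
\begin{equation}\label{KM}
\|\K-\mathsf M_\lambda\|\le1 .
\end{equation}
To see this, note first that $\|Q^{-1}\|\le e^{k\theta}$ and $|\mathsf m-e^{-kq/2}|\le e^{-kA/2}$. Next,
\[
0\le Q^{-1}-(e^{k\vp_0}+Q)^{-1}\le Q^{-1}e^{k\vp_0}Q^{-1},\qquad
\|e^{k\vp_0/2}Q^{-1}\mathsf m\|\le Ce^{k\theta}\big(e^{-kA/2}+e^{-ckL^2}\big),
\]
by the Gaussian bound on the heat kernel. Finally, by the Feynman--Kac formula, changing the potential outside $B_{2L}$ while keeping it above $-1$ changes $\mathsf mQ^{-1}\mathsf m$ by at most $Ce^{k\theta-ckL^2}$. These bounds prove (\ref{KM}). They also apply with $\lambda=0$.

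Let $V_0\ge0$ be smooth, zero on $B_1$, and equal to $|x|^2$ outside $B_2$. For large $j$, take the window centered at $x^{(j)}=(2^{-j},0,\dots,0)$ with
\[
\ell_j=4^{-j},\qquad p_j=16^j,\qquad k_j=4^j,\qquad T_j=\frac{p_j}{\theta\ell_j},\qquad \mu_j=\frac{p_j^2}2 .
\]
For the trap $V_0$ condition (A) holds. Proposition~\ref{prop:gc}, Lemma~\ref{lem:count} and (\ref{KM}) with $\lambda=0$ give
\begin{equation}\label{ref}
\Lambda_\theta(\vp)-\Lambda_\theta(\vp_0)\le\lim k^{-d-1}\ln\Det(1+\mathsf M_0).
\end{equation}

Now define
\begin{equation}
V(x)=V_0(x)+\sum_{j\ge j_0}p_j^2\,\omega_{k_j}\Big(\frac{x-x^{(j)}}{\ell_j}\Big).
\end{equation}
For $j_0$ large the terms have disjoint supports. Each derivative of the $j$th term is bounded by a power of $k_j$ times $e^{-\sqrt{k_j}}$, so $V$ is smooth. With chemical potential $\mu_j$, (\ref{KM}) holds in the $j$th window. A minor of order $n$ is at most the product of the $n$ largest eigenvalues, so Lemma~\ref{lem:minor} gives
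\begin{equation}\label{gain}
\Det(1+\K)\ge e^{c_0k^{d+1}}\Det(1+\mathsf M_0).
\end{equation}

Let $N$ be the mean particle number at $\mu_j$, rounded up. The solution of (\ref{mu}) satisfies $\mu\ge\mu_j$, and $(\mu-\mu_j)/p_j^2\to0$ by (\ref{weyl}). Thus $W_N\to-\frac12$ locally with all derivatives. Raising the chemical potential increases $\K$, so (\ref{gain}) remains true at this $\mu$ and for all $\zeta\ge0$. In the canonical ensemble we use (\ref{saddle}), the fact that $\zeta_\vp\ge0$, and
\[
G_\vp(\zeta_\vp)-G_{\vp_0}(\zeta_{\vp_0})\ge G_\vp(\zeta_\vp)-G_{\vp_0}(\zeta_\vp).
\]
In both ensembles, (\ref{ref}) and (\ref{gain}) give
\[
\liminf_{j\to\infty} k^{-d-1}\ln\frac{\langle e^{k\sum\vp(x_i)}\rangle}{\langle e^{k\sum\vp_0(x_i)}\rangle}\ge\Lambda_\theta(\vp)-\Lambda_\theta(\vp_0)+c_0 .
\]
The functionals $\rho(\vp)$ and $\rho(\vp_0)$ are continuous and nonpositive. If the large deviation principle of Theorem~\ref{thm:main} held, Varadhan's lemma would give the limit $\Lambda_\theta(\vp)-\Lambda_\theta(\vp_0)$. This proves Theorem~\ref{thm:smooth}. \qed

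\section{Discussion and open problems}\label{sec:disc}

\subsection{Relation to the Coulomb gas}

The polynomial model (\ref{polynorm}) defines a determinantal process in $\C^d$, some of whose points lie on $\R^d$. The real points play the role of the fermions. The others occupy the contact set $\{U_\vp=\Phi_\theta\}$ and act as a reservoir, which recedes to infinity as $\theta\to\infty$. In $d=1$, $\MA$ is a multiple of the Laplacian, and (\ref{U}) is a problem of two-dimensional electrostatics for a charged line next to a charged fluid. In $d>1$ the problem is nonlinear. We have not solved it in closed form for holes. It would be interesting to recover from it the explicit functions of Ref.~\cite{DLS}, and to relate the transition found there to the shape of the contact set.

\subsection{Open problems}

Our results are local. An event such as a deviation of the outermost fermion involves an unbounded region, and needs further assumptions on the trap. We have also left aside windows much larger than the thermal correlation length, $\theta_N\to0$, and windows as large as the cloud in anharmonic traps.

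Theorem~\ref{thm:smooth} does not identify the large deviations of a generic smooth trap. Its proof suggests that very weak scattering, which is almost free on the exponential scale, lets the gas rearrange its momentum distribution during a rare fluctuation. Whether weak disorder or weak interactions lead to a second universal rate function is an open question.

\appendix

\section{The propagator in the complex domain}

Write $r=W_N-W$. By (A), $r$ and its derivatives tend to zero on every compact subset of $\C^d$.

\subsection{Proof of Lemma~\ref{lem:A}}

Put $u_s=e^{k(t-s)H}u$ for $0\le s\le t$. Since $\ln\|u_s\|$ is convex, $\|u_s\|\le e^{Mks/t}$, and $\|u_s\|$ is at most the larger of its two endpoint values. In the variables $(ks,kx)$, $u_s$ solves a heat equation whose potential is bounded with all derivatives, uniformly in $N$, for $x$ in a fixed ball $B_R$. Interior parabolic estimates give
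\begin{equation}
|\partial^\alpha u_s|\le C_{\alpha,R}\,k^{|\alpha|+d/2}\sup_{s'\le s}\|u_{s'}\|\qquad\text{on }B_R,\quad s\ge1/k .
\end{equation}
This contains the last claim of the lemma. Put $w=u_{1/k}$ and $t'=t-1/k$, so that $\|w\|\le e^{M/t}$.

Let $\omega$ be a Brownian motion of variance $s/k$ per coordinate, started at $x\in B_L$. Since $W\ge-1-|x|$, the weight $e^{-k\int W_N}$ of a path confined to any fixed ball is at most $e^{kt(2+\sup|\omega|)}$ for large $N$. For $R$ large in terms of $L$ and $t$,
\begin{equation}\label{exit}
\E\big[e^{kt(2+\sup|\omega|)};\ \sup|\omega|\ge R\big]\le e^{-ckR^2}.
\end{equation}
We apply the Feynman--Kac formula, stopped on leaving $B_R$. For $R$ large it gives
\begin{equation}\label{FK}
u(x)=\E\big[w(\omega_{t'})e^{-k\int_0^{t'}W_N(\omega_s)ds};\ \omega\subset B_R\big]+O(e^{-2Mk}).
\end{equation}

We now use a bridge representation like that of Appendix A of Ref.~\cite{DLMS}, with one endpoint complex. Let $\mathcal G(x,x';s)$ be the Gaussian propagator of the potential $W$. Weighted by $e^{-k\int W}$ and pinned at $x$ and $x'$, the path has the form $\bar\omega_{x,x'}+k^{-1/2}\mathsf B$. Here $\bar\omega_{x,x'}$ is the classical path, which is affine in its endpoints, and $\mathsf B$ is a centered Gaussian bridge whose law does not depend on them. Choose $R'$ such that all paths in (\ref{FK}) have $\sup|\mathsf B|\le R'\sqrt k$, and define
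\begin{equation}
f(z)=\int_{B_R}\mathcal G(z,x';t')\,w(x')\ \E\Big[e^{-k\int_0^{t'}r(\bar\omega_{z,x'}+k^{-1/2}\mathsf B)\,ds};\ \sup|\mathsf B|\le R'\sqrt k\Big]dx' .
\end{equation}
The argument of $r$ stays in a fixed compact set. So for large $N$, $f$ is holomorphic near $D_L$, and the expectation is bounded by $e^{o(k)}$. For real $z\in B_L$, the paths added to those of (\ref{FK}) all leave $B_R$. By (\ref{exit}), $|u-f|\le e^{-Mk}$ on $B_L$.

By the Cauchy--Schwarz inequality and the semigroup property, $|f(z)|^2\le e^{o(k)}\mathcal G(z,\bar z;2t')$. The explicit propagators of the constant, linear and harmonic potentials give $\mathcal G(z,\bar z;2t')=O(k^{d/2})\,e^{k\Phi_{2t'}(z)}$. Since $\Phi_{2t'}\to\Phi_\theta$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:B}}

Here we must run the heat flow backwards. We first remove $W$ by a classical change of variables \cite{Niederer,AH}. Define
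\begin{center}
\begin{tabular}{lccc}
 & $S(s,x)$ & $X(s,x)$ & $c(s)$\\ \hline
bulk & $-s/2$ & $x$ & $1$\\
edge & $sx_d-s^3/6$ & $\quad(x_1,\dots,x_{d-1},x_d-s^2/2)\quad$ & $1$\\
harmonic\quad & $(x\cdot x\,\tanh s-s)/2$ & $x/\cosh s$ & $\cosh s$
\end{tabular}
\end{center}
and $\tau(s)=\int_0^sc^{-2}$. For $u_s(x)=c^{-d/2}e^{-kS}v(s,X(s,x))$, direct computation gives
\begin{equation}\label{lens}
(\partial_s+kH)u_s=c^{-d/2}e^{-kS}\Big(\partial_s-\frac{\Delta_X}{2kc^2}+kr\Big)v,\qquad
\Phi_{2s}(z)=-2\,{\rm Re}\,S(s,z)+\frac{|{\rm Im}\,X(s,z)|^2}{\tau(s)} .
\end{equation}

{\it Step 1: gaining Gaussian decay.} Let $0<\delta\le\theta/2$ and $t'=t-\delta/2$. By (\ref{Phi}), there are $c_1,C>0$ depending only on $\theta$ such that
\[
\Phi_\theta-\Phi_{2t'}\le-2c_1\delta|y|^2+C\delta(1+|x|).
\]
Take $\eta=c_1\delta$ and $F(z)=e^{-k\eta\,z\cdot z/2}f(z)$. On $D_L$ one then has
\[
|F|^2\le\exp k\big(\Phi_{2t'}+C_1\delta-\eta|z|^2/2\big),
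\]
where $C_1$ depends only on $\theta$.

Let $0\le\chi\le1$ be smooth, supported in $D_{L-1}$ and equal to $1$ near $D_{L/2}$. With $Z=X(t',z)$, put $\tilde F(Z)=c(t')^{d/2}e^{kS(t',z)}\chi(z)F(z)$. By (\ref{lens}), and Cauchy's estimates on discs of radius $1/k$, $\tilde F$ and its first two derivatives are bounded by
\begin{equation}\label{Ftilde}
C_Lk^2\exp k\Big(\frac{|{\rm Im}\,Z|^2}{2\tau(t')}+\frac{C_1\delta}2-\frac{\eta|z|^2}4\Big).
\end{equation}

{\it Step 2: Brownian motion in the imaginary directions.} Let $\tilde r(s,Z)$ be $r$ written in the variable $Z=X(s,z)$, multiplied by a fixed smooth cutoff equal to $1$ for $|Z|\le R$, where $R\gg L$. Define
\begin{equation}\label{v}
v(s,Z)=\E\Big[\tilde F(Z+i\omega_{t'})\exp\Big(k\int_s^{t'}\tilde r(s',Z+i\omega_{s'})\,ds'\Big)\Big].
\end{equation}
Here $\omega_{s'}$ is a time-changed Brownian motion in $\R^d$, started from $0$ at time $s$, with variance $(\tau(s')-\tau(s))/k$ per coordinate. Write $Z=X+iY$. By the Feynman--Kac formula, $\partial_sv+\Delta_Yv/(2kc^2)+k\tilde rv=0$. At real $Z$, therefore,
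\begin{equation}\label{defect}
\Big(\partial_s-\frac{\Delta_X}{2kc^2}+kr\Big)v=-\frac{(\Delta_X+\Delta_Y)v}{2kc^2},
\end{equation}
and $v$ is supported in $|X|\le L+t^2$.

In (\ref{Ftilde}) one has $|z|\ge|{\rm Im}\,Z|$. Moreover
\[
\E\exp\Big[k|\omega_{t'}|^2\Big(\frac1{2\tau(t')}-\frac\eta8\Big)\Big]\le C_\eta .
\]
Hence $|v|\le e^{kC_1\delta/2+o(k)}$ at real $Z$, and a factor $e^{-k\eta|z|^2/8}$ is left unused.

The integrand of (\ref{v}) is holomorphic in $Z$, hence harmonic, except on two events. On the first, the endpoint has $z\notin D_{L/2}$, and the unused factor is at most $e^{-k\eta L^2/32}$. On the second, $\sup|\omega|\ge R/2$. This has probability at most $e^{-ckR^2}$, which is negligible for $R$ large in terms of $L$. So (\ref{defect}) is bounded by $\exp k(C_1\delta/2-\eta L^2/32+o(1))$.

We return to $u_s$ through (\ref{lens}), using $S\ge-C(1+|x|)$. We obtain smooth, compactly supported functions with
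\begin{equation}\label{approx}
u_{t'}=\chi F,\qquad \|u_0\|\le e^{kC_1\delta/2+o(k)},\qquad \|(\partial_s+kH)u_s\|\le e^{k(CL-\eta L^2/32)} .
\end{equation}
The last bound also holds for $\|\chi F-1_{B_L}F\|$, because $\Phi_\theta\le C(1+|x|)$ on $\R^d$.

{\it Step 3: spectral cutoff.} Put $E=2(M+2)/t$. Choose $\delta$ such that $\delta(E+C_1+c_1)<\eps$. Then choose $L_0$ such that the last bound in (\ref{approx}) is below $e^{-k(tE+M+1)}$ for $L\geq L_0$. Set $u=1_{H\le E}\,u_{t'}$.

Duhamel's formula on the spectral subspace $H>E$ gives $\|u-u_{t'}\|=O(e^{-(M+1)k})$. On the subspace $|H|\le E$ it gives
\[
\|e^{ktH}1_{|H|\le E}\,u\|\le e^{k\delta E/2}\|u_0\|+1 .
\]
On the subspace $H<-E$ we simply use $\|e^{ktH}1_{H<-E}\,u\|\le e^{-ktE}\|1_{B_L}f\|\le1$. These three bounds prove the lemma. \qed

\end{document}
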